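# Stability of Weighted Majority Voting under Limited Independence of Trustworthiness

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weighted Majority Voting* (WMV) weights each source by an estimate (*trust*) of the probability that the source is right (*trustworthiness*). Bai et al. proved *Stability of Correctness*: when trust is unbiased, the accuracy computed from trust equals the accuracy obtained on average. Their proof needs mutually independent trustworthiness values. We determine how far this assumption can be relaxed.

Suppose that votes are independent given trustworthiness, that each true error rate deviates from its estimate by at most a fraction $\rho<1$ of that estimate, and that trustworthiness is $k$-wise independent with mean equal to trust. For $k=1$, perceived and actual accuracy can differ by almost $1$, however small $\rho$ is. For even $k$, they differ by at most $145(k+1)^{7/2}\rho^k/(1-\rho)$, whatever the number of sources and their trust values. Our constructions show that the exponent and the base are both optimal. The worst-case gap is $\Theta(\rho^{2\lfloor k/2\rfloor})$ for fixed $k$ as $\rho\to0$, and its $k$-th root tends to $\rho$ for fixed $\rho$.

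The upper bound says that bounded independence plus noise fools every halfspace with exponentially small error, in any dimension. The best previous bound of this kind that we know, $O((e\rho)^{k/4})$, covers only symmetric functions.

## 1 Introduction

A decision maker who combines labels, ratings or classifier outputs needs two things: a decision, and a reliable figure for how often such decisions are right. WMV supplies both. Trust values fix the weights, and the same values can be inserted into the accuracy formula.

Trust is only an estimate, so this figure could be misleading. Bai, Wang, Muller, Cheng and Chen [1] model trustworthiness as a random vector whose mean is the trust vector. They prove that perceived accuracy then equals expected actual accuracy, regardless of the shape or variance of the individual distributions.

Their theorem lists only unbiasedness as a hypothesis, but its proof also uses mutual independence of the trustworthiness values. This is a strong requirement. Sources with similar training may have their good and bad days together, and records can realistically test only small groups of sources for such effects. If every group of $k$ sources behaves as the trust values predict, how wrong can the perceived accuracy be?

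Let $\Gamma_k(\rho)$ be the worst-case gap over all numbers of sources, trust vectors and such distributions. Votes remain independent given trustworthiness, and $\rho\in(0,1)$ bounds the relative error in each source's error rate. As in [1], trust is at least $1/2$, while trustworthiness may be lower. We prove that $\Gamma_1(\rho)=1$ and that, for every even $k\ge2$,

$$
\frac{\rho^{k+1}}{2\sqrt{2k}}\le\Gamma_k(\rho)\le145\,(k+1)^{7/2}\frac{\rho^k}{1-\rho},
\qquad
(c\rho)^k\le\Gamma_{k+1}(\rho)\le\Gamma_k(\rho),
$$

where $c>0$ is an absolute constant.

Thus unbiasedness alone guarantees nothing. Pairwise independence already gives a gap of order $\rho^2$ as $\rho\to0$, for any number of sources. Independence of triples does not improve that order, and each further two levels of independence gain a factor $\rho^2$.

Section 2 reviews related work and Section 3 fixes the framework. Section 4 studies the sensitivity of a vote to a $k$-wise independent perturbation. Section 5 derives the stability bound and gives the matching constructions.

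## 2 Related Work

The log-odds weights are optimal for independent sources of known trustworthiness [2], and the resulting error has been bounded in [3, 4]. Jury theorems for correlated voters show that a common cause can destroy the benefit of a large group [5, 6]. Our example for $k=1$ is of this familiar kind.

The tools closest to ours come from pseudorandomness. Without noise, $k$-wise independence fools halfspaces with error $O(k^{-1/2})$ [7, 8, 9], and this order is optimal [13]. Our parameter $\rho$ corresponds to adding noise to the $k$-wise independent bits, a model studied by Haramaty, Lee and Viola [10]. Forbes and Kelley [11] obtain exponentially small error for branching programs in this model, but need $k$ at least logarithmic in the dimension.

Derksen, Ivanov, Lee and Viola [12, Theorem 7] remove the dependence on the dimension for symmetric functions, which correspond to equal weights. In our notation their error is $O((e\rho)^{k/4})$, and they leave the right dependence on $\rho$ open. We obtain the optimal exponent and base, both for symmetric functions and for halfspaces with arbitrary weights.

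The same authors give lower bounds for threshold tests: $(c\rho)^{k+1}$ for odd $k$ [12, Theorem 9], and $(c\rho/\sqrt{\log(1/\rho)})^k$ from heavy-tailed distributions [13, Theorems 4 and 11]. Our Theorem 5 also moves a little mass far into the tails. It removes the logarithm and, for even $k$, keeps $(k+1)$-wise independence.

Lemma 1 adapts the combination of Taylor's theorem and random restrictions due to Chattopadhyay, Gaitonde, Lee, Lovett and Shetty [14]. They bound the remainder at the worst point of the cube, where for halfspaces it grows with the dimension. We bound it on average. Lemmas 3 and 4 use the classical Rademacher–Menshov decomposition of intervals and the idea behind Young's integral [15].

## 3 Preliminaries

There are $n$ sources. The indicator $\Upsilon_i$ is $1$ if source $i$ reports correctly and $-1$ otherwise. Given trustworthiness $\boldsymbol p$, the indicators are independent and $\mathbb P(\Upsilon_i=1)=p_i$.

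A trust vector $\hat{\boldsymbol p}\in[1/2,1)^n$ determines weights $w_i=\log(\hat p_i/(1-\hat p_i))$. Let $f(x)$ be $1$ if $w\cdot x>0$ and $0$ if $w\cdot x<0$. On ties, let it equal any fixed constant in $[0,1]$. The accuracy of WMV is

$$\omega(\hat{\boldsymbol p},\boldsymbol p)=\mathbb E f(\boldsymbol\Upsilon).$$

This is the accuracy formula of [1], where ties have value $1$. With two options and tie value $1/2$, it is the probability of a correct decision under fair tie-breaking. The *perceived* accuracy is $\omega(\hat{\boldsymbol p},\hat{\boldsymbol p})$.

**Example 1.** Three sources have trust $0.7$, so the perceived accuracy is $0.784$. Let their trustworthiness be uniform on the four vectors consisting of $(0.9,0.9,0.9)$ and the permutations of $(0.9,0.5,0.5)$. Trust is unbiased and the values are pairwise independent. Yet the expected accuracy is $(0.972+3\cdot0.7)/4=0.768$.

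We identify $h:\{\pm1\}^n\to\mathbb R$ with its multilinear polynomial $h(x)=\sum_T h_Tx^T$, where $x^T=\prod_{i\in T}x_i$. Its degree-$r$ part is $h^{=r}$. Multilinearity gives

$$h(\mathbb EY)=\mathbb Eh(Y)\quad\text{whenever $Y$ has independent coordinates.}\tag{1}$$

In particular, $\omega(\hat{\boldsymbol p},\boldsymbol p)=f(2\boldsymbol p-\mathbf 1)$.

A *halfspace* is a function $\mathbf 1\{w\cdot x>\theta\}$ with arbitrary real $w$ and $\theta$. The function $f$ is a convex combination of two halfspaces. A function is *symmetric* if it depends only on $\sum_i x_i$. A random sign vector $\xi$ is *$k$-wise uniform* if $\mathbb E\xi^T=0$ for $1\le|T|\le k$.

We use the hypercontractive inequality [16; 17, Chapter 9]. With norms taken under the uniform distribution on the cube, it states that

$$\sum_T\mu^{|T|}h_T^2\le\|h\|_{1+\mu}^2\qquad(0<\mu\le1).\tag{2}$$

## 4 Parameter Sensitivity

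Throughout this section $k=2j\ge2$, the vector $\xi$ is $k$-wise uniform, and $0<\rho<1$. We compare $\mathbb Eh(\rho\xi)$ with $h(0)$. By (1), the first is the mean of $h$ on a noisy copy of $\xi$, and the second is its mean on uniform bits.

### 4.1 Sensitivity along a Random Direction

For $R\subseteq[n]$ and $z\in\{\pm1\}^{[n]\setminus R}$, let $h_{R,z}$ be $h$ with the coordinates outside $R$ fixed to $z$. Put

$$M_R(\xi)=\max_z\left|h_{R,z}^{=k}(\xi_R)\right|.$$

The first lemma reduces the problem to this single degree.

**Lemma 1.** *For every $h$,*
$$|\mathbb Eh(\rho\xi)-h(0)|\le\frac{\rho^k}{1-\rho}\,\max_R\mathbb EM_R(\xi).$$

*Proof.* Fix $\xi$ and put $\psi(s)=h(s\xi)$. For $s\in[0,\rho]$, let $R$ contain each index independently with probability $1-s$. Since

$$(s+u)\xi_i=s\cdot\xi_i+(1-s)\cdot\frac{u\xi_i}{1-s},$$

equation (1) gives

$$\psi(s+u)=\mathbb E_R\,h_{R,\xi_{[n]\setminus R}}\!\left(\frac{u\,\xi_R}{1-s}\right).$$

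Comparing coefficients of $u^k$ yields $|\psi^{(k)}(s)|\le k!\,(1-s)^{-k}\,\mathbb E_RM_R(\xi)$.

By Taylor's theorem,

$$\psi(\rho)=h(0)+\sum_{r=1}^{k-1}\rho^rh^{=r}(\xi)+\int_0^\rho\frac{(\rho-s)^{k-1}}{(k-1)!}\,\psi^{(k)}(s)\,ds.$$

Now average over $\xi$. The middle sum vanishes, and the law of $R$ does not depend on $\xi$. Substituting $v=(\rho-s)/(1-s)$ gives

$$\int_0^\rho\frac{k(\rho-s)^{k-1}}{(1-s)^k}\,ds=\int_0^\rho\frac{kv^{k-1}}{1-v}\,dv\le\frac{\rho^k}{1-\rho}.\qquad\square$$

We cannot compute the second moment of a degree-$k$ polynomial in $\xi$, since that would need $2k$-wise uniformity. Instead we split each monomial into two halves.

Let $A$ be a uniformly random subset of $R$, and let $B=R\setminus A$. For $g$ on $\{\pm1\}^R$, define

$$g^A(\xi)=\sum_{T:\ |T\cap A|=|T\cap B|=j}g_T\,\xi^T.$$

A set of size $k$ is split evenly with probability $2^{-k}\binom kj$. The standard bound $\binom{2j}{j}\ge4^j/(2\sqrt j)$ therefore gives

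$$g^{=k}(\xi)=\beta\,\mathbb E_A\,g^A(\xi),\qquad\beta=2^k\Big/\binom kj\le\sqrt{2k}.\tag{3}$$

### 4.2 Equal Weights

For symmetric functions the two halves separate at once.

**Lemma 2.** *If $h$ is symmetric with values in $[0,1]$, then $\mathbb EM_R(\xi)\le\frac12(2k)^{1/4}$ for every $R$.*

*Proof.* Let $r=|R|$. We may assume $r\ge k$. Each restriction $g=h_{R,z}$ is symmetric, so its degree-$k$ coefficients have a common value $\alpha$. Its variance is at most $1/4$, so Parseval's identity gives $|\alpha|\le\frac12\binom rk^{-1/2}$.

Let $K_j$ be the elementary symmetric polynomial of degree $j$. Then $g^A(\xi)=\alpha K_j(\xi_A)K_j(\xi_B)$. By $2j$-wise uniformity, $\mathbb EK_j(\xi_A)^2=\binom{|A|}j$, and likewise for $B$. Counting evenly split sets gives $\mathbb E_A\binom{|A|}j\binom{|B|}j=\binom rk/\beta$. Equation (3) and Cauchy–Schwarz now yield

$$\mathbb EM_R(\xi)\le\frac\beta2\binom rk^{-1/2}\left(\binom rk\Big/\beta\right)^{1/2}=\frac{\sqrt\beta}2.\qquad\square$$

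### 4.3 Arbitrary Weights

With unequal weights, $g^A$ is no longer a product. However, after sorting the outcomes on each side by their total weight, a halfspace becomes the region under a staircase. We bound integrals over all such regions simultaneously.

List the points of $\{\pm1\}^A$ in any fixed order. Let $x(u)$, for $u\in[0,1)$, run through the list, spending time $2^{-|A|}$ at each point. Define

$$a(u)=\sum_{S\subseteq A,\ |S|=j}\xi^S\,x(u)^S,\qquad a(I)=\int_Ia(u)\,du.$$

For an integer $\ell\ge0$, let $V_\ell(a)$ be the supremum of $\left(\sum_Ia(I)^2\right)^{1/2}$ over finite families of non-overlapping intervals of length at most $2^{-\ell}$.

Put $\eta=1/(k+1)\le1/3$. We will use the inequality $1-2^{-s}\ge0.6s$ for $0\le s\le1/3$, which follows from concavity.

**Lemma 3.** $\mathbb EV_\ell(a)^2\le61\,\eta^{-2}\,2^{-\ell\eta}$.

*Proof.* For an interval $I$, let $\chi(y)$ be $2^{|A|}$ times the measure of $\{u\in I:x(u)=y\}$. This function has values in $[0,1]$, mean $|I|$, and coefficients $\chi_S=\int_Ix(u)^S\,du$. Apply $2j$-wise uniformity, and then (2) with $\mu=j/(j+1)$:

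$$\mathbb Ea(I)^2=\sum_{|S|=j}\chi_S^2\le\mu^{-j}|I|^{2/(1+\mu)}\le e\,|I|^{1+\eta}.$$

Let $G_m^2$ be the sum of $a(I)^2$ over the $2^m$ dyadic intervals of length $2^{-m}$. Then $\mathbb EG_m^2\le e\,2^{-m\eta}$.

Up to a null set, an interval of length at most $2^{-\ell}$ is the disjoint union of its maximal dyadic subintervals. These have lengths $2^{-m}$ with $m\ge\ell$, and there are at most two for each $m$. Non-overlapping intervals use different dyadic pieces. The triangle inequality in $\ell^2$ therefore gives

$$V_\ell(a)\le\sqrt2\sum_{m\ge\ell}G_m.$$

By the triangle inequality in $L^2$,

$$\mathbb EV_\ell(a)^2\le\frac{2e\,2^{-\ell\eta}}{(1-2^{-\eta/2})^2}\le\frac{2e}{0.09}\,\eta^{-2}\,2^{-\ell\eta}\le61\,\eta^{-2}\,2^{-\ell\eta}.\qquad\square$$

A *staircase* is a path from $(0,1)$ to $(1,0)$ made of finitely many rightward and downward segments. The next lemma is deterministic.

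**Lemma 4.** *Let $U\subseteq[0,1]^2$ be the region under a staircase. For bounded measurable $a$ and $b$,*
$$\left|\iint_Ua(u)\,b(v)\,du\,dv\right|\le\sum_{\ell\ge0}V_\ell(a)\,V_\ell(b).$$

*Proof.* The staircase has length $2$. Traverse it at speed $2$ as $(u(\sigma),v(\sigma))$, for $\sigma\in[0,1]$. Here $u$ is nondecreasing and $v$ is nonincreasing.

Almost every point of the square has a unique representation $(u(\sigma),v(\tau))$, with $\sigma\ne\tau$. It lies in $U$ exactly when $\sigma<\tau$. Each pair $\sigma<\tau$ in $[0,1)$ belongs to $D^-\times D^+$ for exactly one dyadic interval $D$, where $D^-$ and $D^+$ are its left and right halves. Hence the rectangles $u(D^-)\times v(D^+)$ partition $U$ up to a null set.

Consider the intervals $D$ of length $2^{-\ell}$. Their images $u(D^-)$ are non-overlapping intervals of length at most $2^{-\ell}$, and so are the images $v(D^+)$. By Cauchy–Schwarz, these rectangles contribute at most $V_\ell(a)V_\ell(b)$ in absolute value. Sum over $\ell$. $\square$

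The right side of Lemma 4 does not depend on the staircase. This is what handles the maximum over $z$ in $M_R$.

**Lemma 5.** *If $h$ is a halfspace, then $\mathbb EM_R(\xi)\le145(k+1)^{7/2}$ for every $R$.*

*Proof.* Fix a split $R=A\cup B$. Every restriction $g=h_{R,z}$ has the form

$$g(x,y)=\mathbf 1\{w_A\cdot x+w_B\cdot y>\theta\},$$

and only $\theta$ depends on $z$.

List $\{\pm1\}^A$ in nonincreasing order of $w_A\cdot x$, and define $x(u)$ and $a$ as above. Define $y(v)$ and $b$ in the same way from $B$. The set $U=\{(u,v):g(x(u),y(v))=1\}$ is, up to a null set, the region under a staircase.

For $S\subseteq A$ and $S'\subseteq B$ we have $g_{S\cup S'}=\iint_Ux(u)^Sy(v)^{S'}\,du\,dv$. Therefore

$$g^A(\xi)=\iint_Ua(u)\,b(v)\,du\,dv.$$

Neither $a$ nor $b$ depends on $z$. Equation (3) and Lemma 4 give

$$M_R(\xi)\le\sqrt{2k}\;\mathbb E_A\sum_{\ell\ge0}V_\ell(a)V_\ell(b).$$

Average over $\xi$, and apply Cauchy–Schwarz and Lemma 3:

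$$\mathbb EM_R(\xi)\le\frac{61\sqrt{2k}}{\eta^2(1-2^{-\eta})}\le\frac{61\sqrt2}{0.6}\sqrt k\,(k+1)^3\le145(k+1)^{7/2}.\qquad\square$$

Combining Lemmas 1, 2 and 5 proves the following.

**Theorem 1.** *Let $k\ge2$ be even, let $\xi\in\{\pm1\}^n$ be $k$-wise uniform, and let $0<\rho<1$. Then*
$$|\mathbb Eh(\rho\xi)-h(0)|\le\frac{\rho^k}{1-\rho}\cdot\begin{cases}145(k+1)^{7/2}&\text{if $h$ is a halfspace,}\\[2pt]\frac12(2k)^{1/4}&\text{if $h$ is symmetric with values in }[0,1].\end{cases}$$

## 5 Stability

### 5.1 Parameter Distributions

Trustworthiness is now a random vector $\boldsymbol P$. Given $\boldsymbol P$, the votes are independent as before.

**Definition 1.** Trust is *unbiased of order $k$* if
$$\mathbb E\prod_{i\in T}P_i=\prod_{i\in T}\hat p_i\qquad\text{for all }|T|\le k.$$
It has *relative error $\rho$* if $|P_i-\hat p_i|\le\rho(1-\hat p_i)$ almost surely for every $i$.

Order $k$ means that trust correctly predicts how often any group of at most $k$ sources is unanimously right. Order $1$ is the unbiasedness of [1]. Order $k$ holds whenever trust is unbiased and the $P_i$ are $k$-wise independent. The ratio of $|P_i-\hat p_i|$ to $1-\hat p_i$ also governs the Stability of Optimality bound in [1]. Example 1 has order $2$ and relative error $2/3$.

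For $0<\rho<1$, define

$$\Gamma_k(\rho)=\sup\left|\omega(\hat{\boldsymbol p},\hat{\boldsymbol p})-\mathbb E\,\omega(\hat{\boldsymbol p},\boldsymbol P)\right|.$$

The supremum is over all $n$ and all pairs $(\hat{\boldsymbol p},\boldsymbol P)$ of order $k$ and relative error $\rho$. Clearly $\Gamma_{k+1}\le\Gamma_k$.

### 5.2 Stability of Correctness

Bounded relative error leaves enough independent randomness in the votes for Theorem 1 to apply.

**Theorem 2.** *For even $k\ge2$ and $0<\rho<1$,*
$$\Gamma_k(\rho)\le145\,(k+1)^{7/2}\frac{\rho^k}{1-\rho}.$$
*If all trust values are equal, the gap is at most $\frac12(2k)^{1/4}\rho^k/(1-\rho)$.*

*Proof.* Put
$$X_i=\frac{P_i-\hat p_i}{\rho(1-\hat p_i)}\in[-1,1].$$
Expanding products and using Definition 1 shows that $\mathbb EX^T=0$ for $1\le|T|\le k$. Given $\boldsymbol P$, draw independent signs $\xi_i$ with means $X_i$. Then $\xi$ is $k$-wise uniform.

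Independently, let $Q$ contain each index $i$ independently with probability $q_i=2(1-\hat p_i)\le1$. Let $f_Q$ be $f$ with the coordinates outside $Q$ fixed to $1$. Since

$$2P_i-1=(1-q_i)\cdot1+q_i\cdot\rho X_i,\qquad2\hat p_i-1=(1-q_i)\cdot1+q_i\cdot0,$$

equation (1) gives

$$\mathbb E\,\omega(\hat{\boldsymbol p},\boldsymbol P)=\mathbb E_Q\mathbb E_\xi f_Q(\rho\xi_Q),\qquad\omega(\hat{\boldsymbol p},\hat{\boldsymbol p})=\mathbb E_Qf_Q(0).$$

Each $f_Q$ is a convex combination of two halfspaces, and it is symmetric if the trust values are equal. Apply Theorem 1 for each $Q$. $\square$

### 5.3 Limits of Stability

All constructions below use an odd number of sources with a common trust $\hat p>1/2$. WMV is then ordinary majority voting, and there are no ties. Each $P_i$ takes two values, the $P_i$ are independent to the stated order, and the decision maker overestimates the accuracy.

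First, unbiasedness alone gives no guarantee.

**Theorem 3.** *$\Gamma_1(\rho)=1$ for every $0<\rho<1$.*

*Proof.* Put $\hat p=1/2+\gamma$ and $\delta=\rho(1-\hat p)$, with $\gamma>0$ small enough that $2\gamma\le\delta$. Give all sources the same random trustworthiness. It equals $\hat p+\delta$ with probability $2\gamma/(2\gamma+\delta)$, and $1/2-\gamma$ otherwise. Its mean is $\hat p$, and the relative error is $\rho$.

As $n\to\infty$, the law of large numbers shows that the perceived accuracy tends to $1$ and the actual accuracy tends to $2\gamma/(2\gamma+\delta)$. Let $\gamma\to0$. $\square$

Next, the base $\rho$ in Theorem 2 cannot be lowered. We generalize Example 1 using the standard parity construction.

**Theorem 4.** *For even $k\ge2$ and $0<\rho<1$, we have $\Gamma_k(\rho)\ge\rho^{k+1}/(2\sqrt{2k})$.*

*Proof.* Let $k=2j$, $n=k+1$ and $\delta=\rho(1-\hat p)$. Choose $\xi$ uniformly subject to $\prod_i\xi_i=(-1)^{j+1}$. This vector is $k$-wise uniform. Set $P_i=\hat p+\delta\xi_i$.

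The accuracy of majority voting is multilinear in $\boldsymbol p$. Grouping outcomes by the number $s$ of wrong votes shows that its coefficient of $p_1\cdots p_n$ is

$$\sum_{s=0}^j(-1)^s\binom{k+1}s=(-1)^j\binom kj.$$

When we expand in $\xi$ and average, only the constant and top-degree terms survive. Hence

$$\omega(\hat{\boldsymbol p},\hat{\boldsymbol p})-\mathbb E\,\omega(\hat{\boldsymbol p},\boldsymbol P)=\binom kj\delta^{k+1}.$$

Let $\hat p\downarrow1/2$ and use $\binom kj\ge2^k/\sqrt{2k}$. $\square$

Theorem 4 leaves open whether the exponent in Theorem 2 could be raised to $k+1$. It cannot, even with one more order of independence. The construction uses many sources and rare events in which their average trustworthiness moves by about $\sqrt{k/n}$. A small adjustment to the typical events conceals these from every group of $k+1$ sources.

**Theorem 5.** *For even $k\ge2$ and $0<\rho<1$, we have $\Gamma_{k+1}(\rho)\ge(e^{-23}\rho)^k$.*

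*Proof.* Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Limits are taken as odd $n\to\infty$, with $k=2j$ and $\rho$ fixed.

*The sources.* Set

$$\lambda=\frac\rho2,\qquad\delta=\frac{\lambda}{2\sqrt{1+\lambda^2}},\qquad t=\frac92\sqrt k,\qquad\hat p=\frac12+\frac{t\sqrt{1-4\delta^2}}{2\sqrt n}.$$

Let $P_i=\hat p+\delta\xi_i$, for signs $\xi_i$ to be chosen. Since $\delta<\rho/4$, the relative error condition holds for large $n$.

The accuracy given $\xi$ is a function $g_n(Z)$ of $Z=n^{-1/2}\sum_i\xi_i$. Given $\xi$, the sum of the indicators has mean $\sqrt n\,(t\sqrt{1-4\delta^2}+2\delta Z)$ and variance $n(1-4\delta^2+o(1))$. Also $2\delta/\sqrt{1-4\delta^2}=\lambda$. The Berry–Esseen theorem therefore gives

$$g_n(z)=\Phi(t+\lambda z)+o(1)\tag{4}$$

uniformly over bounded sets of attainable $z$.

Let $\pi_n$ be the law of $Z$ for independent uniform signs. By (1), the perceived accuracy is $\sum_z\pi_n(z)g_n(z)$.

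*The distribution.* Put $L=\lceil k/\lambda\rceil\ge2k$. Consider the $k+3$ nodes

$$\mathcal N=\{-L\}\cup\{-j,\dots,j\}\cup\{L\},\qquad c_i=\prod_{i'\in\mathcal N\setminus\{i\}}\frac1{i-i'}.$$

The mean value theorem for divided differences says that, for smooth $F$,

$$\sum_{i\in\mathcal N}c_iF(i)=\frac{F^{(k+2)}(\zeta)}{(k+2)!}\quad\text{for some }\zeta\in[-L,L].\tag{5}$$

Since $k$ is even, $c_L$ and $c_{-L}$ are positive. For $|i|\le j$,

$$|c_i|=\frac1{(L^2-i^2)(j+i)!\,(j-i)!}\le\frac4{3L^2(j!)^2}.$$

Let $N=\lfloor\frac12\sqrt{n/k}\rfloor$ and $d=2N/\sqrt n$. Then $d\le k^{-1/2}$ and $d\to k^{-1/2}$. Let $Y$ consist of the $N$ attainable values of $Z$ in $(0,d)$. Modify $\pi_n$ by adding the signed mass $\kappa c_i/N$ at $y+id$, for every $y\in Y$ and $i\in\mathcal N$, where

$$\kappa=\frac{L^2(j!)^2\,\phi(\sqrt k)}{2\sqrt k}.$$

These points are distinct, and they are attainable for large $n$.

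Mass is removed only at points $z=y+id$ with $|i|\le j$, and these satisfy $|z|\le(j+1)d\le\sqrt k$. At such points the de Moivre–Laplace theorem gives

$$N\pi_n(z)=(1+o(1))\,d\,\phi(z)\ge(1-o(1))\frac{\phi(\sqrt k)}{\sqrt k},\qquad\text{whereas}\qquad\kappa|c_i|\le\frac23\cdot\frac{\phi(\sqrt k)}{\sqrt k}.$$

So the modified masses are nonnegative for large $n$. By (5), the total mass and the first $k+1$ moments are unchanged.

Draw $Z$ from the modified law, and then draw $\xi$ uniformly among the sign vectors with this value of $Z$. We have
$$\mathbb E[\xi^T\mid Z]=K_{|T|}(\xi)\Big/\binom n{|T|}.$$
By Newton's identities and $\xi_i^2=1$, this is a polynomial in $Z$ of degree at most $|T|$. Hence $\xi$ is $(k+1)$-wise uniform.

*The gap.* By (4) and (5), perceived minus actual accuracy equals

$$-\frac\kappa N\sum_{y\in Y}\sum_{i\in\mathcal N}c_i\,g_n(y+id)=-\frac\kappa N\sum_{y\in Y}\frac{(\lambda d)^{k+2}\,\Phi^{(k+2)}(\zeta_y)}{(k+2)!}+o(1).$$

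Here $|\zeta_y-t|\le\lambda d(L+1)\le(k+1)/\sqrt k\le\frac32\sqrt k$. Thus $\zeta_y\in[3\sqrt k,6\sqrt k]$.

We have $-\Phi^{(k+2)}=H_{k+1}\phi$, where $H_{k+1}$ is the monic Hermite polynomial. Its zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt k$. They therefore lie in $[-2\sqrt k,2\sqrt k]$, which gives

$$-\Phi^{(k+2)}(\zeta_y)\ge k^{(k+1)/2}\phi(6\sqrt k).$$

Letting $n\to\infty$, we obtain

$$\Gamma_{k+1}(\rho)\ge\frac{(\lambda L)^2(j!)^2}{2k\,(k+2)!}\,\phi(\sqrt k)\,\phi(6\sqrt k)\,\lambda^k.$$

Finally, $(\lambda L)^2\ge k^2\ge(k+1)(k+2)/3$ and $(j!)^2\ge2^{-k}k!$. So

$$\Gamma_{k+1}(\rho)\ge\frac{e^{-37k/2}}{12\pi k}\left(\frac\rho4\right)^k\ge(e^{-23}\rho)^k.\qquad\square$$

Together, the bounds determine both asymptotic regimes.

**Corollary 1.**

1. *For fixed $k\ge1$, $\Gamma_k(\rho)=\Theta(\rho^{2\lfloor k/2\rfloor})$ as $\rho\to0$.*
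2. *For fixed $\rho\in(0,1)$, $\Gamma_k(\rho)^{1/k}\to\rho$ as $k\to\infty$. Hence the least order that guarantees a gap of at most $\varepsilon$ is*
$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}\qquad(\varepsilon\to0).$$

*Proof.* Part 1 follows from Theorems 2, 3 and 5 and monotonicity in $k$. Part 2 follows from Theorems 2 and 4 for even $k$, and from $\Gamma_{k+1}\le\Gamma_k\le\Gamma_{k-1}$ for odd $k$. $\square$

## 6 Conclusion and Future Work

Exact Stability of Correctness cannot be guaranteed by any fixed order of independence, and it can fail completely under unbiasedness alone. When error rates are known to relative error $\rho<1$, an approximate version holds for every trust vector and every number of sources. Its error decays with the optimal exponent $2\lfloor k/2\rfloor$ and the optimal base $\rho$. Equal weights already attain both, so unequal weights make neither worse.

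We have not optimized the constants. For even $k$, Theorems 2 and 4 differ by a factor polynomial in $k$ times $1/(\rho(1-\rho))$. It remains open to describe $\Gamma_k(\rho)$ within constant factors when $k$ and $\rho$ vary together, including the transition to the noiseless rate $k^{-1/2}$ as $\rho\to1$.
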